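\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\p}{\bm{p}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Accelerated Linear Convergence of Stochastic Conjugate Gradient with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic conjugate gradient methods with variance reduction choose their steps by a line search on a minibatch. The linear convergence theorem of Jin, Zhang, Huang and Geng for their algorithm CGVR assumes that the steps stay in a prescribed interval and that the stochastic gradient shrinks by a fixed factor at every iteration. Later analyses keep these assumptions. We remove both. If the search is run on the variance-reduced minibatch function, and the minibatch and the inner loop exceed explicit sizes, the last iterate of the Fletcher--Reeves recursion converges linearly on every finite sum of smooth strongly convex functions. With a conditional steepest descent step and a check on a second minibatch, the rate is accelerated: $O(\sqrt{\kappa}\log(1/\varepsilon))$ iterations with minibatches of size $O(\kappa\log 2\kappa)$ suffice, where $\kappa$ is the condition number. For this algorithm the iteration count is sharp, and the minibatch size is sharp up to the logarithm.
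\end{abstract}

\section{Introduction}
Training a model on $n$ examples usually leads to the problem
\begin{equation}\label{eq:erm}
\min_{\w\in\R^d} f(\w)=\frac1n\sum_{i=1}^n f_i(\w).
\end{equation}
We consider losses $f_i$ that are $\lambda$-strongly convex and have $\Lambda$-Lipschitz gradients, and we write $\kappa=\Lambda/\lambda$. The cost of a method is the number of component values and gradients it needs to reduce the expected error by a factor $\varepsilon\le 1/2$.

The stochastic variance reduced gradient method (SVRG) of Johnson and Zhang \cite{svrg} has cost $O((n+\kappa)\log(1/\varepsilon))$. Allen-Zhu's Katyusha \cite{katyusha} replaces $\kappa$ by $\sqrt{n\kappa}$, and Hannah et al.\ \cite{hannah} gain a factor $\log(n/\kappa)$ when $n\gg\kappa$. These methods compute their step sizes from the constants of the problem. Barzilai--Borwein steps estimate the step from the iterates, with the guarantee $O((n+\kappa^2)\log(1/\varepsilon))$ \cite{tan,li}. A line search on the minibatch is harder to analyze. Dubois-Taine et al.\ \cite{dubois} showed that SVRG with an Armijo search on the sampled loss can fail to converge. Jiang and Stich \cite{jiang} restored convergence, at a sublinear rate for convex problems, by adding a linear correction to that loss.

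Fletcher and Reeves (FR) \cite{fr} carried the conjugate gradient (CG) method \cite{hs} over to nonlinear functions, and Al-Baali \cite{albaali} proved its global convergence under the strong Wolfe conditions. The $O(\sqrt\kappa\log(1/\varepsilon))$ iteration bound of linear CG does not carry over. Even with exact gradients, nonlinear CG can be slower than steepest descent \cite{ny,dasgupta}. The CG-like methods known to attain the accelerated bound minimize over subspaces or use exact searches with prescribed weights \cite{ny,drori}, or switch to another accelerated method when CG makes too little progress \cite{kv1,kv2}.

Jin, Zhang, Huang and Geng \cite{cgvr} combined nonlinear CG with SVRG in an algorithm called CGVR. Their linear convergence theorem assumes that all steps lie in a given interval and that the stochastic gradients satisfy
\begin{equation}\label{eq:old}
\|\g_{t+1}\|^2\le\hat\beta\,\|\g_t\|^2\quad\text{for all $t$, with a fixed }\hat\beta<1 .
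\end{equation}
This hypothesis already says that the stochastic gradients converge linearly, and it need not hold even for linear CG. It was retained by Xue et al.\ \cite{xue}, Kou and Yang \cite{kouyang}, and Wang and Peng \cite{wang}. The closest later result we know is that of Kou, Gao and Dai \cite{kgd}. It covers the last iterate, but it also assumes (\ref{eq:old}) and a step interval. None of these results gives a rate in terms of $\kappa$ alone.

We analyze a corrected form of CGVR, called CGVR+, with no assumption on its trajectory. The \textbf{contributions} are the following.

(1) We prove linear convergence of the last iterate, with the unmodified FR parameter and any steps that satisfy two weak Wolfe conditions (Theorem~\ref{thm:main}). Such steps always exist and take $O(\log2\kappa)$ trials to find. The rate is explicit and independent of the dimension.

(2) We prove that $O(\sqrt\kappa\log(1/\varepsilon))$ iterations with minibatches of size $O(\kappa\log2\kappa)$ suffice (Corollary~\ref{cor:acc}). As far as we know, this is the first accelerated rate for a stochastic CG method with a minibatch line search. Its full-batch case also appears to be new. For $\kappa\le n^{2/3-s}$ with fixed $s>0$, parameters that depend only on $n$ give the same order of cost as the optimally tuned SVRG of \cite{hannah} (Corollary~\ref{cor:free}).

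(3) We show that the iteration count is sharp and that the algorithm can diverge when the minibatch is smaller than $(\kappa-1)/4$ (Section~\ref{sec:lower}).

Section~\ref{sec:back} recalls SVRG and CGVR and explains why the line search must be corrected. Section~\ref{sec:main} presents CGVR+ and its analysis. Section~\ref{sec:comp} gives the complexity and the lower bounds, and Section~\ref{sec:concl} concludes.

\section{SVRG and CGVR Algorithms}\label{sec:back}
\subsection{SVRG Algorithm}
A minibatch $\cS$ is a list of $b$ indices drawn independently and uniformly from $\{1,\dots,n\}$, and $f_{\cS}=b^{-1}\sum_{i\in\cS}f_i$. SVRG works in epochs. Epoch $k$ computes $\bu_k=\nabla f(\w_k)$ at a snapshot $\w_k$ and then takes $m$ steps with the estimate $\nabla f_{\cS}(\x)-\nabla f_{\cS}(\w_k)+\bu_k$. This estimate is the gradient of the \emph{model}
\begin{equation}\label{eq:model}
\psi_{\cS}(\x)=f_{\cS}(\x)+\bigl(\bu_k-\nabla f_{\cS}(\w_k)\bigr)^T\x .
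\end{equation}

\subsection{CGVR Algorithm}
Inner iteration $t$ of CGVR \cite{cgvr} draws $\cS_t$, finds $\x_{t+1}=\x_t+\alpha_t\p_t$ by a line search on $f_{\cS_t}$, and, in its FR version, sets
\begin{equation}\label{eq:fr}
\g_{t+1}=\nabla\psi_{\cS_t}(\x_{t+1}),\qquad
\p_{t+1}=-\g_{t+1}+\frac{\|\g_{t+1}\|^2}{\|\g_t\|^2}\,\p_t .
\end{equation}
The main theorem of \cite{cgvr} asserts linear convergence for large $m$ when $\w_{k+1}$ is a random inner iterate. Besides (\ref{eq:old}), it assumes
\begin{equation}\label{eq:strong}
|\g_{t+1}^T\p_t|\le-\sigma_2\,\g_t^T\p_t
\end{equation}
with $\sigma_2<1/5$, and $\alpha_t\in[\alpha_{lo},\alpha_{hi}]$ with $\alpha_{hi}/\alpha_{lo}<1/(\hat\beta\kappa)$. The last inequality forces $\hat\beta<1/\kappa$.

These hypotheses cannot simply be deleted. Let half of the losses be $(x-1)^2/2$ and the other half $(x+1)^2/2$, and let $b$ be odd. An exact search on $f_{\cS_t}$ either stays at $x_t$ or moves to an average of $b$ signs, which has modulus at least $1/b$. From $w_0\ne0$ the iterates therefore stay away from the minimizer $0$. The cause is that (\ref{eq:strong}) is a condition on $\psi_{\cS_t}$, while the search is run on $f_{\cS_t}$. We will search on $\psi_{\cS_t}$, which is the correction used in \cite{jiang}.

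\section{Accelerated Stochastic Conjugate Gradient with Variance Reduction}\label{sec:main}
\subsection{Framework of Algorithm}
Fix $0<c_1<c_2<1$. In iteration $t$, a step $\alpha\ge0$ from a point $\x$ along a direction $\bd$ is \emph{admissible} if
\begin{align}
\psi_{\cS_t}(\x+\alpha\bd)&\le\psi_{\cS_t}(\x)-c_1\alpha\|\g_t\|^2,\label{eq:w1}\\
\nabla\psi_{\cS_t}(\x+\alpha\bd)^T\bd&\ge-c_2\|\g_t\|^2.\label{eq:w2}
\end{align}
The step $\alpha=0$ is allowed, so $\bd$ need not be a descent direction.

These conditions cover the strong Wolfe conditions on the model. Indeed, if (\ref{eq:strong}) holds throughout with $\sigma_2<1/2$, then $-\g_t^T\p_t/\|\g_t\|^2$ lies between $(1-2\sigma_2)/(1-\sigma_2)$ and $1/(1-\sigma_2)$ \cite{albaali}. Steps that also lower the model by at least $-\sigma_1\alpha_t\g_t^T\p_t$, where $0<\sigma_1<\sigma_2$, are then admissible with $c_1=\sigma_1(1-2\sigma_2)/(1-\sigma_2)$ and $c_2=\sigma_2/(1-\sigma_2)$.

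\begin{algorithm}[ht]
\caption{CGVR+}\label{alg}
\begin{algorithmic}
\STATE Given $\w_0$, inner loop length $m$, minibatch size $b$
\FOR{$k=0,1,\dots$}
\STATE $\bu_k=\nabla f(\w_k)$, \ $\x_0=\w_k$, \ $\g_0=\bu_k$, \ $\p_0=-\g_0$
\FOR{$t=0,\dots,m-1$}
\STATE If $\g_t=\bm0$, leave the inner loop
\STATE Draw independent minibatches $\cS_t$ and $\cT_t$
\STATE $\z=\x_t+\alpha\p_t$, with $\alpha$ admissible from $\x_t$ along $\p_t$
\IF{the \textbf{spacer} is enabled and $\nabla\psi_{\cS_t}(\z)^T\g_t>c_2\|\g_t\|^2$}
\STATE $\z'=\x_t-\gamma\g_t$, with $\gamma$ admissible from $\x_t$ along $-\g_t$
\STATE $\z=\z'+\alpha\p_t$, with a new $\alpha$ admissible from $\z'$ along $\p_t$
\ENDIF
\STATE If \textbf{validation} is enabled and $\psi_{\cT_t}(\z)>\psi_{\cT_t}(\x_t)$, reject $\z$ and leave the inner loop
\STATE $\x_{t+1}=\z$; compute $\g_{t+1}$ and $\p_{t+1}$ by (\ref{eq:fr})
\ENDFOR
\STATE $\w_{k+1}=$ the last inner iterate
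\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is given in Alg.~\ref{alg}. Admissible steps may be selected by any measurable rule that depends on the past and on $\cS_t$. With both options disabled, the method is CGVR with the search moved to the model and with each epoch started from the full gradient.

The \emph{spacer} uses a one-sided form of Powell's test for loss of orthogonality \cite{powell}. Powell restarts when the test fires. We instead insert a steepest descent step and keep the direction $\p_t$. Spacer steps are a classical way to secure global convergence \cite{luenberger}, and here they produce acceleration.

\emph{Validation} ends the epoch when an independent minibatch finds that the step goes uphill. Checking a step on an additional sample appears in \cite{lsos}. Here it prevents errors from accumulating once noise dominates the line search.

\subsection{Convergence Analysis}
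We make one assumption on the problem.

\textbf{Assumption 1.} Each $f_i$ is differentiable and $\lambda$-strongly convex, and $\nabla f_i$ is $\Lambda$-Lipschitz.

Let $L\in[\lambda,\Lambda]$ be a Lipschitz constant of $\nabla f$, let $\w_*$ minimize $f$, and define
\[
\delta(\x)=f(\x)-f(\w_*),\qquad \kappa_f=\frac L\lambda\le\kappa,\qquad
c=\min\Bigl\{\frac{c_1}2,\frac{1-c_2}4\Bigr\}<\frac16,\qquad \theta=\frac{c_1}{12}.
\]
Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $c_1$ and $c_2$. The first two lemmas are known.

\begin{lemma}[{\cite[Section 2.1]{nesterov}, \cite[proof of Theorem 1]{svrg}}]\label{lem:basic}
For all $\x$ and $\z$, we have $\frac\lambda2\|\x-\w_*\|^2\le\delta(\x)\le\frac L2\|\x-\w_*\|^2$, $\|\nabla f(\x)\|^2\le2L\delta(\x)$, and
\begin{align}
\frac1{2L}\|\nabla f(\z)-\nabla f(\x)\|^2&\le f(\z)-f(\x)-\nabla f(\x)^T(\z-\x),\label{eq:coco}\\
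\frac1n\sum_{i=1}^n\|\nabla f_i(\z)-\nabla f_i(\x)\|^2&\le4\Lambda\bigl(\delta(\z)+\delta(\x)\bigr).\label{eq:var}
\end{align}
\end{lemma}

\begin{lemma}[{Bernstein inequality for vectors \cite[Section 3]{pinelis}}]\label{lem:bern}
Let $\bm\zeta_1,\dots,\bm\zeta_b$ be independent centered random vectors in $\R^d$ with $\|\bm\zeta_i\|\le B$ and $\E\|\bm\zeta_i\|^2\le\sigma^2$. For $s>0$, their average has norm at least $s$ with probability at most $2\exp\bigl(-bs^2/(2\sigma^2+2Bs/3)\bigr)$.
\end{lemma}

We next check that the algorithm is well defined.

\begin{lemma}\label{lem:ls}
An admissible step always exists. One can be found with $O(\log2\kappa)$ evaluations of the model and its gradient, without knowledge of $\lambda$ or $\Lambda$.
\end{lemma}
\begin{proof}
Put $\phi(\alpha)=\psi_{\cS_t}(\x+\alpha\bd)$ and $h(\alpha)=\phi(\alpha)-\phi(0)+c_1\alpha\|\g_t\|^2$. If $\alpha=0$ satisfies (\ref{eq:w2}), take it. Otherwise $\bd\ne\bm0$ and $h'(0)<-(c_2-c_1)\|\g_t\|^2$, so $h$ has a minimizer $\bar\alpha>0$. For $\bar\alpha\le\alpha\le(1+\kappa^{-1/2})\bar\alpha$ we have $h'(\alpha)\ge0$ and
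\[
h(\alpha)\le h(\bar\alpha)+\tfrac\Lambda2\|\bd\|^2\bar\alpha^2/\kappa
=h(\bar\alpha)+\tfrac\lambda2\|\bd\|^2\bar\alpha^2\le h(0)=0 .
\]
All these steps are admissible. By convexity the admissible steps form an interval, with (\ref{eq:w2}) failing to its left and (\ref{eq:w1}) failing to its right.

Start from the secant step $\alpha^0=-\phi'(0)/(\phi'(1)-\phi'(0))$. Both $\phi'(1)-\phi'(0)$ and $|h'(0)|/\bar\alpha$ lie in $[\lambda\|\bd\|^2,\Lambda\|\bd\|^2]$, and $1\le\phi'(0)/h'(0)\le c_2/(c_2-c_1)$. Hence $1/\kappa\le\alpha^0/\bar\alpha\le\kappa c_2/(c_2-c_1)$. Double the step while (\ref{eq:w2}) fails. If the resulting $\alpha$ is not admissible, bisect $[0,\alpha]$. This interval has length $O(\kappa\bar\alpha)$ and contains an admissible interval of length $\kappa^{-1/2}\bar\alpha$, so both stages take $O(\log2\kappa)$ trials.
\end{proof}

The analysis uses a noise level $\nu>0$, which is not an input of the algorithm. Set
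\[
r=\begin{cases}2&\text{with the spacer},\\1&\text{without it},\end{cases}\qquad
\bar\nu=\begin{cases}\nu&\text{with validation},\\m\nu&\text{without it},\end{cases}\qquad
\rho=\max\Bigl\{\frac{8\kappa_f}{c^3m^r},\ \frac{96\nu^2}{c^2}\Bigr\},
\]
and suppose for the rest of this section that
\begin{equation}\label{eq:par}
\bar\nu\le\frac1{60},\qquad b\ge\frac{200\,\kappa}{\nu^2}\ln\frac{m\kappa}{\nu}.
\end{equation}

We study one epoch, conditionally on all earlier ones. If $\w_k=\w_*$, the algorithm stays there, so let $\delta_0=\delta(\w_k)>0$. Define
\[
P(\x)=\delta(\x)+\delta_0,\qquad \be_{\cS}=\nabla\psi_{\cS}-\nabla f,\qquad H=40\kappa^3,\qquad q=\frac{\nu}{mH}.
\]
The map $\be_{\cS}$ is $2\Lambda$-Lipschitz and vanishes at $\w_k$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:crude}
\|\x-\w_k\|\le2\sqrt{P(\x)/\lambda},\qquad \|\be_{\cS}(\x)\|\le4\kappa\sqrt{\lambda P(\x)}.
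\end{equation}

The point $\x_{t+1}$ depends on $\cS_t$, so $\g_{t+1}$ is in general a biased estimate of $\nabla f(\x_{t+1})$. However, the whole iteration takes place in the affine space $V_t=\x_t+\operatorname{span}\{\g_t,\p_t\}$, which is fixed before $\cS_t$ and $\cT_t$ are drawn. We therefore bound the error uniformly on such a space. For an affine space $V\ni\x$ of dimension at most two, put
\[
\Omega=\{\z\in V:\ P(\z)\le2P(\x)\}.
\]
This set is convex and contains $\x$. We call $\cS$ \emph{accurate at} $(\x,V)$ if $\|\be_{\cS}(\z)\|\le\nu\sqrt{2\lambda P(\x)}$ for all $\z\in\Omega$.

\begin{lemma}\label{lem:acc}
For fixed $(\x,V)$, a minibatch fails to be accurate with probability at most $q$.
\end{lemma}
\begin{proof}
Let $Q=2P(\x)$ and $s=\frac\nu2\sqrt{\lambda Q}$. For fixed $\z\in\Omega$, the vector $\be_{\cS}(\z)$ is an average of $b$ independent centered vectors. By (\ref{eq:crude}) for a single index and by (\ref{eq:var}), Lemma~\ref{lem:bern} applies with $B=4\kappa\sqrt{\lambda Q}$ and $\sigma^2=4\kappa\lambda Q$. It gives
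\[
\Pr\{\|\be_{\cS}(\z)\|\ge s\}\le2\exp\Bigl(-\frac{b\nu^2}{\kappa(32+16\nu/3)}\Bigr)\le2\Bigl(\frac{\nu}{m\kappa}\Bigr)^6 .
\]
The set $\Omega$ lies in a ball of $V$ of radius $\sqrt{2Q/\lambda}$. By comparing volumes, a maximal $s/(2\Lambda)$-separated subset of $\Omega$ has at most $(1+8\sqrt2\,\kappa/\nu)^2\le(13\kappa/\nu)^2$ points. If $\|\be_{\cS}\|<s$ at these points, then $\|\be_{\cS}\|\le2s$ on $\Omega$ by Lipschitz continuity, and $\cS$ is accurate. The failure probability is thus at most $338\nu^4/(m^6\kappa^4)$, which is at most $q$ because $\nu\le1/60$.
\end{proof}

The error of the model in measuring a change of $f$ is
\begin{equation}\label{eq:N}
N_{\cS}(\z)=\psi_{\cS}(\z)-\psi_{\cS}(\x)-f(\z)+f(\x)=\int_0^1\be_{\cS}\bigl(\x+s(\z-\x)\bigr)^T(\z-\x)\,ds .
\end{equation}
It has mean zero for fixed $\x$ and $\z$. For $\z\in\Omega$, Lemma~\ref{lem:basic} gives $\|\z-\x\|\le(2+\sqrt2)\sqrt{P(\x)/\lambda}$. Hence, for $\z\in\Omega$,
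\begin{equation}\label{eq:Nb}
|N_{\cS}(\z)|\le5\nu P(\x)\ \text{ if $\cS$ is accurate},\qquad |N_{\cS}(\z)|\le20\kappa P(\x)\le HP(\x)\ \text{ always}.
\end{equation}

\begin{lemma}\label{lem:level}
Let $\z\in V$ and $\psi_{\cS}(\z)\le\psi_{\cS}(\x)$. Then $P(\z)\le HP(\x)$. If $\cS$ is accurate at $(\x,V)$, then $\z\in\Omega$ and $P(\z)\le(1+5\nu)P(\x)$.
\end{lemma}
\begin{proof}
Write $P=P(\x)$. We have $\|\nabla\psi_{\cS}(\x)\|\le\|\bu_k\|+\Lambda\|\x-\w_k\|\le(2+\sqrt2)\Lambda\sqrt{P/\lambda}$. Strong convexity of the model gives $\|\z-\x\|\le2\|\nabla\psi_{\cS}(\x)\|/\lambda\le7\kappa\sqrt{P/\lambda}$. Thus $\|\z-\w_*\|\le8.5\kappa\sqrt{P/\lambda}$ and $\delta(\z)\le37\kappa^3P$, which proves the first claim.

Now let $\cS$ be accurate. Every point $\tilde\z$ of the segment $[\x,\z]$ satisfies $\psi_{\cS}(\tilde\z)\le\psi_{\cS}(\x)$. If also $\tilde\z\in\Omega$, then (\ref{eq:Nb}) gives $P(\tilde\z)\le(1+5\nu)P<2P$. The continuous function $P(\cdot)$ therefore never takes the value $2P$ on the segment. So $\z\in\Omega$, and the bound holds at $\z$.
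\end{proof}

The next lemma shows that little is lost, in expectation, by continuing the epoch beyond any given stopping time. If the inner loop is left early, we keep $\x_t$ constant up to $t=m$, so that $\w_{k+1}=\x_m$. Let $\cF_t$ be the history before $\cS_t$ and $\cT_t$ are drawn.

\begin{lemma}\label{lem:late}
For every stopping time $\tau\le m$, we have $\E P(\x_m)\le(1+7\bar\nu)\,\E P(\x_\tau)$.
\end{lemma}
\begin{proof}
The candidate $\z$ of iteration $t$ lies in $V_t$ and satisfies $\psi_{\cS_t}(\z)\le\psi_{\cS_t}(\x_t)$. Without validation, Lemmas~\ref{lem:acc} and \ref{lem:level} give
\[
\E[P(\x_{t+1})\mid\cF_t]\le(1+5\nu+Hq)P(\x_t)\le(1+6\nu)P(\x_t).
\]
Optional stopping for the supermartingale $(1+6\nu)^{-t}P(\x_t)$ proves the claim, since $e^{6m\nu}\le1+7\bar\nu$.

With validation, condition on $\cF_t$ and $\cS_t$. This fixes $\z$ and leaves $\cT_t$ random. Write $P=P(\x_t)$, $Z=f(\z)-f(\x_t)$ and $N=N_{\cT_t}(\z)$, with base point $\x_t$. The candidate is accepted exactly when $Z+N\le0$. Let $\pi$ be the probability of this event. We claim that
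\begin{equation}\label{eq:val}
Z\pi\le5\nu P(1-\pi)+HqP .
\end{equation}
This is clear if $Z\le0$. If $Z>5\nu P$, Lemma~\ref{lem:level} shows that acceptance requires both an inaccurate $\cT_t$ and $Z\le HP$, so $Z\pi\le HqP$. If $0<Z\le5\nu P$, then $\z\in\Omega$, and $\E N=0$ together with (\ref{eq:Nb}) yields
\[
Z\pi\le-\E[N\mathbf 1_{\rm accept}]=\E[N\mathbf 1_{\rm reject}]\le5\nu P(1-\pi)+HqP .
\]

Let $\Phi_t=(1-5\nu)P(\x_t)$ if a rejection has occurred before iteration $t$, and $\Phi_t=P(\x_t)$ otherwise. In an executed iteration the conditional mean of $\Phi_{t+1}$ is $P+Z\pi-5\nu P(1-\pi)$. By (\ref{eq:val}) this is at most $(1+\nu/m)\Phi_t$. After the loop is left, $\Phi_t$ is constant. Optional stopping gives
\[
(1-5\nu)\,\E P(\x_m)\le\E\Phi_m\le e^{\nu}\,\E\Phi_\tau\le e^{\nu}\,\E P(\x_\tau).
\]
Finally, $e^\nu/(1-5\nu)\le1/(1-6\nu)\le1+7\nu$.
\end{proof}

We turn to the progress made before noise dominates. Put $A_{-1}=0$, $\y_{-1}=\bm0$ and
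\[
A_t=\sum_{j=0}^t\frac1{\|\g_j\|^2},\qquad \y_t=\sum_{j=0}^t\frac{\g_j}{\|\g_j\|^2}.
\]
If $\g_t=\bm0$, we set $A_t=\infty$ and do not use $\y_t$. Induction on (\ref{eq:fr}) gives the classical identity $\p_t=-\|\g_t\|^2\y_t$ \cite{hs}. The last search of every iteration is along $\p_t$, so (\ref{eq:w2}) gives
\begin{equation}\label{eq:gy}
\g_t^T\y_{t-1}\le c_2,\qquad \g_t^T\y_t\le1+c_2 .
\end{equation}
For finite $a\in(A_{t-1},A_t]$, let $\y(a)=\y_{t-1}+(a-A_{t-1})\g_t$. Since $(a-A_{t-1})\|\g_t\|^2\le1$, we have $\|\y(a)\|^2\le\|\y_{t-1}\|^2+(2c_2+1)(a-A_{t-1})$. By induction,
\begin{equation}\label{eq:y}
\|\y(a)\|^2\le3a,\qquad\text{and in particular}\qquad\|\y_t\|^2\le3A_t .
\end{equation}

Define
\[
\eta=2\nu\sqrt{\lambda\delta_0},\qquad a_*=\frac{c^2}{3\eta^2}.
\]
We call iteration $t$ \emph{regular} if $A_t\le a_*$ and both $\cS_t$ and $\cT_t$ are accurate at $(\x_t,V_t)$.

\begin{lemma}\label{lem:step}
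Suppose that iteration $t$ is regular, $\delta(\x_t)\le\delta_0$ and $\|\g_t-\nabla f(\x_t)\|\le\eta$. Then its candidate is accepted, $\|\g_{t+1}-\nabla f(\x_{t+1})\|\le\eta$, and $\Delta_t=f(\x_t)-f(\x_{t+1})\ge0$. Moreover,
\begin{equation}\label{eq:path}
\y_t^T(\x_t-\x_{t+1})\le\frac6{c_1}A_t\Delta_t ,
\end{equation}
and
\begin{equation}\label{eq:g}
\|\g_t\|^2\le\frac{L\delta_0}{c^3}\ \text{ always},\qquad \|\g_t\|^2\le\frac{L\Delta_t}{c^3}\ \text{ if the spacer is enabled}.
\end{equation}
\end{lemma}
\begin{proof}
Since $P(\x_t)\le2\delta_0$, both models have gradient error at most $\eta$ on $\Omega$. From (\ref{eq:y}) and $\|\g_t\|^{-2}\le A_t\le a_*$ we obtain $\eta\|\y_t\|\le c$ and $\eta\le c\|\g_t\|$, that is,
\begin{equation}\label{eq:d}
\eta\|\bd\|\le c\|\g_t\|^2\qquad\text{for }\bd\in\{\p_t,-\g_t\}.
\end{equation}
Write the candidate as $\z=\x_t-\gamma\g_t+\alpha\p_t$, with $\gamma=0$ if no spacer step is taken, and put $D=(\alpha+\gamma)\|\g_t\|^2$. By (\ref{eq:w1}), $\psi_{\cS_t}(\z)\le\psi_{\cS_t}(\x_t)-c_1D$, so $\z\in\Omega$ by Lemma~\ref{lem:level}. By (\ref{eq:N}) and (\ref{eq:d}), both $|N_{\cS_t}(\z)|$ and $|N_{\cT_t}(\z)|$ are at most $\eta\|\z-\x_t\|\le cD$. Therefore
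\begin{equation}\label{eq:dec}
f(\x_t)-f(\z)\ge(c_1-c)D\ge\frac{c_1}2D,\qquad
\psi_{\cT_t}(\x_t)-\psi_{\cT_t}(\z)\ge(c_1-2c)D\ge0 .
\end{equation}
So $\z$ is accepted and $\Delta_t\ge0$. The error of $\g_{t+1}$ is at most $\eta$ because $\z\in\Omega$. Next, (\ref{eq:gy}), (\ref{eq:y}) and $A_t\|\g_t\|^2\ge1$ give
\[
\y_t^T(\x_t-\z)=\gamma\,\g_t^T\y_t+\alpha\|\g_t\|^2\|\y_t\|^2\le3A_tD .
\]
With (\ref{eq:dec}), this proves (\ref{eq:path}). The first bound in (\ref{eq:g}) follows from $(1-c)\|\g_t\|\le\|\nabla f(\x_t)\|\le\sqrt{2L\delta_0}$.

Suppose now that the spacer is enabled. Let $(\bd,s)=(-\g_t,\gamma)$ if the test fired, and $(\bd,s)=(\p_t,\alpha)$ if it did not. Put $\tilde\z=\x_t+s\bd$. In both cases $s$ is admissible from $\x_t$ along $\bd$, so $\tilde\z\in\Omega$ and $f(\tilde\z)\le f(\x_t)$ as above. In both cases we also have
\[
\nabla\psi_{\cS_t}(\tilde\z)^T\g_t\le c_2\|\g_t\|^2 .
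\]
This is (\ref{eq:w2}) in the first case and the outcome of the test in the second. Consequently
\[
\bigl(\nabla f(\x_t)-\nabla f(\tilde\z)\bigr)^T\g_t\ge(1-c_2-2c)\|\g_t\|^2\ge2c\|\g_t\|^2 ,
\]
and so $\|\nabla f(\x_t)-\nabla f(\tilde\z)\|\ge2c\|\g_t\|$. Now (\ref{eq:coco}), (\ref{eq:gy}) and (\ref{eq:d}) yield
\[
\frac{2c^2}L\|\g_t\|^2\le-s\,\nabla f(\x_t)^T\bd\le s\bigl(-\g_t^T\bd+\eta\|\bd\|\bigr)\le(1+c_2+c)\,s\|\g_t\|^2\le2D .
\]
Since $D\le\Delta_t/c$ by (\ref{eq:dec}), the second bound in (\ref{eq:g}) follows.
\end{proof}

We can now prove the two main results. The first is deterministic. Bounding the error by a weighted sum of nearly orthogonal gradients is an idea of Nemirovski and Yudin \cite{ny}. Their argument needs each gradient to be orthogonal to $\x_t-\x_0$, which they enforce by subspace minimization. Inequality (\ref{eq:path}) replaces that requirement.

\begin{theorem}\label{thm:det}
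Let $\tau\le m$. Suppose that iterations $0,\dots,\tau-1$ are regular, and that $\tau=m$ or $A_\tau>a_*$. Then
\[
\delta(\x_\tau)\le\min\{1,\rho^\theta\}\,\delta_0 .
\]
\end{theorem}
\begin{proof}
Since $\g_0=\nabla f(\x_0)$, Lemma~\ref{lem:step} applies inductively to all $t<\tau$. Thus $\delta(\x_j)$ is nonincreasing and $\|\g_j-\nabla f(\x_j)\|\le\eta$ for $j\le\tau$. For these $j$, strong convexity gives
\begin{equation}\label{eq:sc}
\delta(\x_j)\le\nabla f(\x_j)^T(\x_j-\w_*)-\frac\lambda2\|\x_j-\w_*\|^2\le\g_j^T(\x_j-\w_*)+\frac{\eta^2}{2\lambda}.
\end{equation}

Let $\bar a=\min\{A_\tau,a_*\}$. For $0<a\le\bar a$, let $t\le\tau$ be the index with $A_{t-1}<a\le A_t$, and put $F(a)=\delta(\x_t)$ and $W(a)=\int_0^aF(s)\,ds$. Summation by parts gives
\[
W(a)-aF(a)=\sum_{j<t}A_j\Delta_j\ge0 .
\]
Add the inequalities (\ref{eq:sc}) with weights $\|\g_j\|^{-2}$ for $j<t$ and $a-A_{t-1}$ for $j=t$. A second summation by parts gives
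\[
W(a)\le\sum_{j<t}\y_j^T(\x_j-\x_{j+1})+\y(a)^T(\x_t-\w_*)+\frac{a\eta^2}{2\lambda}.
\]
By (\ref{eq:path}) and $6/c_1=1/(2\theta)$, the first term is at most $\frac{1+\theta}{2\theta}\bigl(W(a)-aF(a)\bigr)$. By (\ref{eq:y}), the second is at most $\sqrt{6aF(a)/\lambda}\le aF(a)/2+3/\lambda$. The third is at most $1/\lambda$, because $a\le a_*$. Multiplying by $2\theta$ and rearranging, we obtain
\begin{equation}\label{eq:ode}
aF(a)\le U(a):=(1-\theta)W(a)+\frac{8\theta}\lambda .
\end{equation}
Hence $U'(a)=(1-\theta)F(a)\le(1-\theta)U(a)/a$ almost everywhere, and $a^{\theta-1}U(a)$ is nonincreasing on $(0,\bar a]$.

Let $a_0=8/(\lambda\delta_0)$. If $a_0\le\bar a$, then $U(a_0)\le(1-\theta)a_0\delta_0+\theta a_0\delta_0=a_0\delta_0$, and so
\begin{equation}\label{eq:pow}
\delta(\x_\tau)\le F(\bar a)\le\frac{U(\bar a)}{\bar a}\le\Bigl(\frac{a_0}{\bar a}\Bigr)^\theta\delta_0 .
\end{equation}
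If $a_0>\bar a$, the resulting bound on $\delta(\x_\tau)$ holds because $\delta(\x_\tau)\le\delta_0$.

It remains to show that $a_0/\bar a\le\rho$. If $A_\tau>a_*$, then $a_0/\bar a=96\nu^2/c^2$. Otherwise $\tau=m$ and $\bar a=A_m$. By (\ref{eq:g}) and $\sum_t\Delta_t\le\delta_0$, we have $\sum_{t<m}\|\g_t\|^2\le m^{2-r}L\delta_0/c^3$. The Cauchy--Schwarz inequality gives
\[
A_m\ge\frac{m^2}{\sum_{t<m}\|\g_t\|^2}\ge\frac{c^3m^r}{L\delta_0},
\]
so $a_0/\bar a\le8\kappa_f/(c^3m^r)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption 1 and (\ref{eq:par}) hold. For every $\w_0$, every rule for selecting admissible steps, and every $k\ge0$, Alg.~\ref{alg} satisfies
\[
\E[f(\w_k)-f(\w_*)]\le\xi^k\,[f(\w_0)-f(\w_*)],
\]
where
\begin{equation}\label{eq:xi}
\xi=\Bigl(\max\Bigl\{\frac{8\kappa_f}{c^3m^r},\ \frac{96\nu^2}{c^2}\Bigr\}\Bigr)^{c_1/12}+20\bar\nu .
\end{equation}
With both options enabled, $r=2$ and $\bar\nu=\nu$.
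\end{theorem}
\begin{proof}
Let $\tau$ be the first $t$ such that $t=m$, or a minibatch of iteration $t-1$ was inaccurate, or $A_t>a_*$. By Lemma~\ref{lem:step}, the loop continues as long as all iterations are regular, so $\tau$ is a well-defined stopping time.

Let $\mathcal B$ be the event that $\tau\ge1$ and a minibatch of iteration $\tau-1$ was inaccurate. Since $(\x_t,V_t)$ is $\cF_t$-measurable, Lemma~\ref{lem:acc} gives $\Pr(\mathcal B)\le2mq=2\nu/H$. On $\mathcal B$, the iterations before $\tau-1$ are regular. Thus $P(\x_{\tau-1})\le2\delta_0$, and $P(\x_\tau)\le2H\delta_0$ by Lemma~\ref{lem:level}. Outside $\mathcal B$, Theorem~\ref{thm:det} applies. With $\hat\rho=\min\{1,\rho^\theta\}$, we conclude that
\[
\E P(\x_\tau)\le(1+\hat\rho+4\nu)\,\delta_0 .
\]
Lemma~\ref{lem:late} now gives
\[
\E\,\delta(\w_{k+1})=\E P(\x_m)-\delta_0\le\bigl[(1+7\bar\nu)(1+\hat\rho+4\nu)-1\bigr]\delta_0\le(\hat\rho+20\bar\nu)\,\delta_0\le\xi\,\delta(\w_k).
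\]
These expectations are conditional on the earlier epochs. Taking total expectations and iterating over $k$ completes the proof.
\end{proof}

\section{Complexity and Lower Bounds}\label{sec:comp}
\subsection{Choice of Parameters}
To obtain $\xi\le1/2$ in (\ref{eq:xi}), take $\bar\nu$ to be a small constant and $m^r$ a large constant multiple of $\kappa_f$. Condition (\ref{eq:par}) then gives the sizes in Table~\ref{tab}. By Lemma~\ref{lem:ls}, an epoch costs $n+O(mb\log2\kappa)$. This proves Corollary~\ref{cor:acc}.

\begin{table}[ht]
\centering
\caption{Parameters that halve the expected error in every epoch}\label{tab}
\begin{tabular}{cccc}
\hline
Spacer & Validation & Inner loop $m$ & Minibatch $b$\\
\hline
no & no & $\Theta(\kappa_f)$ & $\Theta(\kappa\kappa_f^2\log2\kappa)$\\
no & yes & $\Theta(\kappa_f)$ & $\Theta(\kappa\log2\kappa)$\\
yes & no & $\Theta(\sqrt{\kappa_f})$ & $\Theta(\kappa\kappa_f\log2\kappa)$\\
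yes & yes & $\Theta(\sqrt{\kappa_f})$ & $\Theta(\kappa\log2\kappa)$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:acc}
With both options enabled and the parameters in the last row of Table~\ref{tab}, CGVR+ reaches $\E\,\delta(\w_k)\le\varepsilon\,\delta(\w_0)$ with $O(\log(1/\varepsilon))$ full gradients and $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ inner iterations. Its cost is
\[
O\Bigl(\bigl(n+\kappa\sqrt{\kappa_f}\,\log^22\kappa\bigr)\log\frac1\varepsilon\Bigr).
\]
\end{corollary}

If the required $b$ exceeds $n$, one can use $f$ itself as the model. This is the case $n=1$, in which the iterates do not depend on $b$, so we may let $\nu\to0$ in Theorem~\ref{thm:main}. Deterministic FR with spacer steps, restarted every $m$ iterations, therefore multiplies the error by at most $(8\kappa_f/(c^3m^2))^\theta$ per cycle. It attains the accelerated rate on all smooth strongly convex functions using only inexact line searches.

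When $n$ is large relative to $\kappa$, no constant of the problem is needed to choose $m$ and $b$.

\begin{corollary}\label{cor:free}
Let $n\ge3$, enable both options, and take $b=\lceil n^{2/3}\rceil$ and $m=\lceil n^{1/3}/\ln n\rceil$. Put $\chi=\kappa\,n^{-2/3}\ln^2n$. There is $\chi_0\in(0,1)$, depending only on $c_1$ and $c_2$, such that for $\chi\le\chi_0$ the cost of CGVR+ is
\[
O\Bigl(n+\frac{n\log(1/\varepsilon)}{\log(1/\chi)}\Bigr).
\]
\end{corollary}
\begin{proof}
Take $\nu=20\sqrt{\kappa\ln n/b}\le20\sqrt\chi$. Since $m\kappa/\nu\le n^2$, condition (\ref{eq:par}) holds when $\chi_0$ is small. We have $\rho=O(\chi)$ and hence $\xi=O(\chi^\theta)$. For small $\chi_0$ this gives $\xi\le\chi^{\theta/2}$. Each epoch costs $n+O(mb\log2\kappa)=O(n)$.
\end{proof}

For $\kappa\le n^{2/3-s}$ with fixed $s>0$ and large $n$, this cost is $O(n+n\log(1/\varepsilon)/\log n)$, with a constant that also depends on $s$. Hannah et al.\ \cite{hannah} obtain this order for SVRG with a step computed from $\lambda$ and $\Lambda$. They also prove it optimal among oblivious algorithms, a class that does not include line search methods such as ours.

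\subsection{Sharpness of the Parameters}\label{sec:lower}
Let $c_1\le1/2$ and use the search of Lemma~\ref{lem:ls}. On a quadratic model with initial slope $-\|\g_t\|^2$, the secant step is the exact minimizer and is admissible. The following bounds hold for every setting of the two options.

\begin{theorem}\label{thm:lower}
For all $b,m\ge1$ and $\kappa>1$, there is a one-dimensional problem satisfying Assumption 1 on which
\[
\E\,\delta(w_k)\ge\Bigl(\frac{\kappa-1}{4b}\Bigr)^{2k}\delta(w_0)\qquad\text{for all }k .
\]
In particular, if $b<(\kappa-1)/4$ and $w_0\ne w_*$, the expected error diverges.
\end{theorem}
\begin{proof}
Let $n$ be any multiple of $2b$. Let a fraction $1/(2b)$ of the losses be $\Lambda x^2/2$ and the rest $\lambda x^2/2$. A minibatch contains no loss of the first kind with probability $(1-1/(2b))^b\ge1/2$. So with probability at least $1/4$,
\[
\psi_{\cS_0}(x)=\psi_{\cT_0}(x)=\frac\lambda2x^2+\frac{\Lambda-\lambda}{2b}\,w_k\,x .
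\]
On this event the first search moves to the minimizer $z=-(\kappa-1)w_k/(2b)$ of the model. The spacer test does not fire, validation accepts $z$, and $g_1=0$ ends the epoch. Since $\delta(x)$ is proportional to $x^2$,
\[
\E[\delta(w_{k+1})\mid w_k]\ge\frac14\Bigl(\frac{\kappa-1}{2b}\Bigr)^2\delta(w_k).\qedhere
\]
\end{proof}

For the iteration count, let all $f_i$ be the same quadratic. Successive gradients are then orthogonal, neither option intervenes, and CGVR+ is restarted linear CG. After $j$ inner iterations in total, its iterate lies in $\w_0$ plus the $j$th Krylov space. The Chebyshev bound for this space is sharp \cite[Section 3.1]{greenbaum}. In particular, for each $j$ there are a quadratic with spectrum in $[\lambda,\Lambda]$ and a starting point for which every such iterate $\x$ satisfies
\[
\delta(\x)\ge\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{2j}\delta(\w_0).
\]
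For $\kappa\ge2$, the order $\sqrt\kappa\log(1/\varepsilon)$ therefore cannot be improved.

\section{Conclusions}\label{sec:concl}
Once its line search is run on the variance-reduced model, CGVR with the FR update converges linearly for sufficiently large minibatches and inner loops, with no hypothesis on the size of the steps or of the FR parameter. With a spacer step and validation, the last iterate converges at the accelerated rate. The number of iterations is then sharp, and the minibatch size is within a logarithm of the smallest that guarantees convergence.

The result has limits. When $\kappa\sqrt{\kappa_f}$ is much larger than $n$, the cost in Corollary~\ref{cor:acc} exceeds that of Katyusha with known constants. Our numerical constants are conservative, especially for small $c_1$, and we report no experiments. We do not know whether the logarithm in the minibatch size is necessary. The proof relies on the FR identity for $\p_t$ and does not cover the Polak--Ribi\`ere update used in the experiments of \cite{cgvr}.

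\end{document}
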